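# Exponential Sums for Robust Behavior Policy Search: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust behavior policy search looks for a data-collecting policy whose importance sampling variance stays small over a set of transition models. Chen et al. (2026) proved that a double-loop gradient method solves this problem at rate $O(1/\sqrt n)$ for linear-softmax policies, up to the error of the inner loop. Their proof combines a quoted convexity lemma, a quoted gradient formula, and an estimate of the softmax score. This note replaces all three by one identity: up to an additive constant, the variance is a nonnegative combination of exponentials of linear functions. Convexity and a gradient bound can be read off term by term, and the usual telescoping sum finishes the proof. The argument is self-contained and never differentiates a policy. It gives the full theorem, and also allows its factor $C^{2T}$ to be replaced by $C^T$, where $T$ is the horizon and $C$ bounds the one-step importance ratio.

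## 1 Introduction

The value of a reinforcement learning policy can be estimated by running a second policy and reweighting the observed returns. The variance of this estimate depends on the second policy, and *behavior policy search* chooses that policy to make the variance small (Hanna et al., 2017).

Chen et al. (2026) let an adversary choose the transition function. Their Double-Loop Robust Variance Gradient method (DRVG) alternates between finding a nearly worst transition function and taking a projected gradient step on the policy. Their main result, the theorem "Double loop global convergence" in their Section 5.2, bounds the worst-case variance of the averaged iterate.

The problem-specific work in that theorem is to show that the variance is convex and has a bounded gradient. Both facts become immediate if one works with the *reciprocal* of the policy. The behavior policy enters the second moment only through its reciprocal, and the reciprocal of a softmax probability is a sum of exponentials.

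The note makes three contributions. **(1)** It expands the variance as a finite exponential sum, using only algebra (Section 4). **(2)** It derives the convergence theorem from this one lemma, with the same algorithm and no added assumption (Section 5). **(3)** It obtains smaller Lipschitz and smoothness constants from the same expansion (Section 5.2).

## 2 Related Work

**Behavior Policy Search.** Hanna et al. (2017) express the gradient of the variance through the score $\nabla\log\pi_\theta$. Chen et al. (2026) bound the gradient by computing the norm of the softmax score in that formula. For convexity they invoke Lemma 2 of Hanna et al. (2024), which we know through their citation and whose proof we have not compared with ours. The argument below uses none of these results. Chen et al. also give a long Hessian estimate. Their convergence theorem does not depend on it, so we do not count its omission as a simplification.

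**Adaptive Importance Sampling.** The closest earlier argument we know is that of Ryu and Boyd (2014), who prove that the variance is convex for exponential-family proposals. They change measure, prove convexity of the log-partition function by Hölder's inequality, and compose with the exponential. Gradients are treated separately through a score formula. We begin with the same change of measure. After that, multiplying out a finite product replaces both the log-partition argument and the score calculation.

**Exponential Sums.** The reciprocal of a softmax probability is familiar as the multiclass exponential loss of boosting (Lebanon and Lafferty, 2001). Closure of exponential sums under multiplication is a basic rule for posynomials in geometric programming (Boyd and Vandenberghe, 2004, Section 4.5). Our step is to apply these two facts to the trajectory variance while tracking the lengths of the exponents.

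**Robust Optimization.** Our final telescoping sum is the classical analysis of projected gradient descent, as in Zinkevich (2003), and Chen et al. finish in the same way. Ho-Nguyen and Kılınç-Karzan (2018) study first-order updates against a worst-case oracle in general. We include this part for completeness and claim no novelty for it.

## 3 Background

### 3.1 Markov Decision Process

The setting is that of Chen et al. (2026). The state space $\mathcal S$ and action space $\mathcal A$ are finite, the horizon is $T$, the initial distribution is $p_0$, and rewards satisfy $r(s,a)\in[0,1]$. Transition functions $p_\omega$ are indexed by a nonempty set $\Omega$, on which we need no structure.

Under a policy $\pi$, the trajectory $h=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ has probability

$$\Pr(h\mid p_\omega,\pi)=p_0(s_0)\prod_{t=0}^{T-1}\pi(a_t|s_t)\prod_{t=0}^{T-2}p_\omega(s_{t+1}|s_t,a_t).\tag{1}$$

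Its return is $g(h)\doteq\sum_{t=0}^{T-1}r(s_t,a_t)\in[0,T]$.

### 3.2 Robust Behavior Policy Search

Fix a target policy $\pi_e$. The behavior policy is linear-softmax, with parameter $\theta=(\theta_a)_{a\in\mathcal A}\in\mathbb R^{d|\mathcal A|}$ and features $\phi(s)\in\mathbb R^d$:

$$\pi_\theta(a|s)\doteq\frac{\exp(\theta_a^\top\phi(s))}{\sum_{b\in\mathcal A}\exp(\theta_b^\top\phi(s))}.$$

All norms are Euclidean. We keep the three assumptions of the original theorem:

- The feasible set $\Theta$ is nonempty, closed and convex, with diameter at most $D$.
- The features satisfy $\|\phi(s)\|\le B$ for all $s$.
- The ratios satisfy $\pi_e(a|s)/\pi_\theta(a|s)\le C$ for all $s$, $a$ and $\theta\in\Theta$.

Summing $\pi_e(a|s)\le C\pi_\theta(a|s)$ over $a$ shows that $C\ge1$. We take $B,D>0$, since otherwise only one policy is feasible.

Write $\rho_\theta(h)\doteq\prod_{t=0}^{T-1}\pi_e(a_t|s_t)/\pi_\theta(a_t|s_t)$. The importance sampling estimator is $g(H)\rho_\theta(H)$. Its variance and worst-case variance are

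$$V_\omega(\theta)\doteq\mathbb V_{H\sim p_\omega,\pi_\theta}\big[g(H)\rho_\theta(H)\big],\qquad \Phi(\theta)\doteq\sup_{\omega\in\Omega}V_\omega(\theta).$$

The goal is to minimize $\Phi$ over $\Theta$.

## 4 Expanding the Variance

Let $x(s,a)\in\mathbb R^{d|\mathcal A|}$ have $\phi(s)$ in block $a$ and zeros elsewhere. Inverting the definition of $\pi_\theta$ gives

$$\frac1{\pi_\theta(a|s)}=\sum_{b\in\mathcal A}e^{\langle x(s,b)-x(s,a),\,\theta\rangle}.\tag{2}$$

Multiplying this identity along a trajectory yields the only lemma we need.

**Lemma 4.1 (Exponential Expansion of the Variance).** *For each $\omega$, there are a number $v$, finitely many coefficients $c_j\ge0$, and vectors $z_j$ with $\|z_j\|\le\sqrt2BT$, all independent of $\theta$, such that*

$$V_\omega(\theta)=\sum_j c_j\,e^{\langle z_j,\theta\rangle}-v^2\qquad\text{for all }\theta\in\mathbb R^{d|\mathcal A|}.\tag{3}$$

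*For $\theta\in\Theta$, the sum in (3) is at most $T^2C^T$.*

Appendix A.2 gives the proof. The expansion is used only in the analysis, and its number of terms enters no bound.

## 5 Analyzing the Outer Loop

### 5.1 The Double-Loop Algorithm

**Algorithm 1 (DRVG; Chen et al., 2026).** Choose $\theta_0\in\Theta$, a step size $\alpha>0$, and tolerances $\epsilon_i\ge0$. For $i=0,\dots,n-1$:

1. Obtain $\omega_i\in\Omega$ with $V_{\omega_i}(\theta_i)\ge\Phi(\theta_i)-\epsilon_i$.
2. Set $\mathcal G_i\doteq\nabla V_{\omega_i}(\theta_i)$ and $\theta_{i+1}\doteq\mathrm{Proj}_\Theta[\theta_i-\alpha\mathcal G_i]$.

Output $\bar\theta\doteq\frac1n\sum_{i=0}^{n-1}\theta_i$.

As in the original theorem, the gradients are exact, and the accuracy in step 1 is a hypothesis on the inner solver.

### 5.2 Global Convergence Analysis

Put $L_*\doteq\sqrt2\,BC^TT^3$.

**Theorem 5.1 (Global Convergence).** *For any $n\ge1$ and $L\ge L_*$, Algorithm 1 with $\alpha=D/(L\sqrt n)$ satisfies*

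$$\Phi(\bar\theta)-\min_{\theta\in\Theta}\Phi(\theta)\le\frac{DL}{\sqrt n}+\frac1n\sum_{i=0}^{n-1}\epsilon_i.$$

Appendix A.3 derives this from Lemma 4.1. Since $C\ge1$, we may take $L=L_\Theta\doteq\sqrt2BC^{2T}T^3$. This is exactly the theorem of Chen et al., with their step size and their bound.

Taking $L=L_*$ instead reduces the first error term by a factor of $C^T$. The gain comes from the change of measure, which absorbs one of the two importance ratios in the second moment before anything is bounded.

The expansion also recovers the regularity lemmas of Chen et al. These are by-products here, and the proof of Theorem 5.1 does not invoke them.

**Corollary 5.2 (Regularity).** *On $\Theta$, each $V_\omega$ is convex and $L_*$-Lipschitz, and its gradient is $2B^2C^TT^4$-Lipschitz. The function $\Phi$ is convex and $L_*$-Lipschitz on $\Theta$.*

See Appendix A.4 for the proof. The earlier smoothness constant was $B^2C^{2T}T^3(5+8T)$.

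## 6 Conclusion

For linear-softmax behavior policies, the importance sampling variance is an exponential sum minus a constant. Nonnegative coefficients make it convex, and short exponent vectors bound its derivatives. This identity and one standard telescoping sum prove the global convergence theorem for DRVG in full.

## A Proof

### A.1 Standard Facts

We use three textbook facts about convexity. A differentiable convex function lies above its tangent planes. Its value at an average of points is at most the average of its values (Jensen's inequality). Euclidean projection onto a closed convex set does not increase the distance to any point of that set.

### A.2 Proof of Lemma 4.1

*Proof.* Let $q(h)\doteq\Pr(h\mid p_\omega,\pi_e)$. By (1), $\Pr(h\mid p_\omega,\pi_\theta)\,\rho_\theta(h)=q(h)$. The estimator therefore has mean $v\doteq\sum_hq(h)g(h)$ for every $\theta$, and

$$V_\omega(\theta)+v^2=\sum_h q(h)\,g(h)^2\prod_{t=0}^{T-1}\frac{\pi_e(a_t|s_t)}{\pi_\theta(a_t|s_t)}.\tag{4}$$

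Since $q$ is a probability distribution, the right side is at most $T^2C^T$ on $\Theta$.

Substitute (2) into (4) and multiply out. This gives (3), with one term for each $j=(h,b_0,\dots,b_{T-1})$, where $b_t\in\mathcal A$ and

$$c_j=q(h)\,g(h)^2\prod_{t=0}^{T-1}\pi_e(a_t|s_t)\ge0,\qquad z_j=\sum_{t=0}^{T-1}\big(x(s_t,b_t)-x(s_t,a_t)\big).$$

Each summand of $z_j$ is either zero or a difference of two orthogonal vectors of norm at most $B$. Hence $\|z_j\|\le\sqrt2BT$. ∎

### A.3 Proof of Theorem 5.1

*Proof.* Every term of (3) is convex, so each $V_\omega$ is convex. For $\theta\in\Theta$, Lemma 4.1 also gives

$$\|\nabla V_\omega(\theta)\|=\Big\|\sum_jc_je^{\langle z_j,\theta\rangle}z_j\Big\|\le T^2C^T\cdot\sqrt2BT=L_*\le L.\tag{5}$$

Let $\theta^*$ minimize $\Phi$ on $\Theta$. It exists because $\Theta$ is compact and $\Phi$, a supremum of continuous functions, is lower semicontinuous. Put $d_i\doteq\|\theta_i-\theta^*\|^2$. By the projection property and (5),

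$$d_{i+1}\le\|\theta_i-\alpha\mathcal G_i-\theta^*\|^2\le d_i-2\alpha\langle\mathcal G_i,\theta_i-\theta^*\rangle+\alpha^2L^2.\tag{6}$$

For every $\omega\in\Omega$, we then have

$$\begin{aligned}
V_\omega(\theta_i)-\epsilon_i&\le V_{\omega_i}(\theta_i)&&\text{(choice of }\omega_i)\\
&\le V_{\omega_i}(\theta^*)+\langle\mathcal G_i,\theta_i-\theta^*\rangle&&\text{(convexity)}\\
&\le\Phi(\theta^*)+\frac{d_i-d_{i+1}}{2\alpha}+\frac{\alpha L^2}{2}&&\text{(definition of }\Phi\text{ and (6)).}
\end{aligned}$$

Average over $i=0,\dots,n-1$. On the left, apply Jensen's inequality. On the right, the differences sum to $d_0-d_n\le D^2$. Thus

$$V_\omega(\bar\theta)-\frac1n\sum_{i=0}^{n-1}\epsilon_i\le\Phi(\theta^*)+\frac{D^2}{2\alpha n}+\frac{\alpha L^2}{2}=\Phi(\theta^*)+\frac{DL}{\sqrt n}.$$

Taking the supremum over $\omega$ proves the theorem. ∎

### A.4 Proof of Corollary 5.2

*Proof.* Convexity of $V_\omega$ and the gradient bound (5) were shown above. By (3), the Hessian of $V_\omega$ is $\sum_jc_je^{\langle z_j,\theta\rangle}z_jz_j^\top$. Its operator norm on $\Theta$ is at most $T^2C^T\cdot2B^2T^2$. Integrating these two bounds along segments in $\Theta$ gives the two Lipschitz claims for $V_\omega$. Finally, $\Phi$ is finite on $\Theta$ by Lemma 4.1, and a finite-valued supremum of convex $L_*$-Lipschitz functions is convex and $L_*$-Lipschitz. ∎
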